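\documentclass[aps,prl,reprint]{revtex4-2}

\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\begin{document}

\title{Energy-limited information capacity of a single receptor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
With ideal timing, the information capacity of a two-state receptor diverges with the concentration range.
Clock noise removes this divergence for the occupancy readout, and an energy budget has been suggested as another cutoff.
Here we determine the capacity that such a budget allows.
We consider one receptor at a static concentration, read by an arbitrary finite Markov network that starts uninformed, has time-independent rates, and does not act back on the receptor.
Let the window last $\kappa$ mean bound times, and let the mean entropy production be at most $\Sigma$ in units of $k_B$.
For large $\kappa$ and $\Sigma$, the capacity over an unlimited range is within constant factors of $\kappa\ln(1+\Sigma/\kappa)$ nats.
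It is asymptotic to this value when, in addition, $\Sigma/\kappa$ tends to zero or infinity.
At fixed power, capacity thus grows linearly with time, although our constructions use exponentially many states and a doubly exponential range.
On any range, measuring many bits and then resetting the readout without access to the signal releases, to leading order, at least twice Landauer's heat.
On an unlimited range the factor two is optimal.
\end{abstract}

\maketitle

Berg and Purcell showed that the number of binding events limits how precisely a receptor can report a concentration~\cite{BP}.
Their bound has since been refined~\cite{BS,EW} and joined by trade-offs between precision and energy consumption~\cite{MS,Lang,GtW,HLG,AKE}.
These results are local: they concern the error near one concentration.

Komorowski recently posed the global question of how much information a receptor can transmit over all concentrations~\cite{K}.
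For the time-averaged occupancy, the capacity diverges as $\ln\ln c_{\max}$, and it becomes finite when the bound time is normalized by a noisy clock.
That cutoff belongs to one readout and says nothing about networks that process the binding events differently.
Reference~\cite{K} names energetic limits as another possible cutoff, but does not analyze them.

It is not evident that dissipation limits this information at all.
An externally driven measurement can be reversible~\cite{Bennett}, and the second law constrains only the combined work of measurement and erasure~\cite{Landauer,SU}.
In autonomous sensors the trajectory information rate can exceed the dissipation rate~\cite{BHS}.
Entropy production does bound what a memory learns from the history of a sensor~\cite{Bo}.
At a fixed concentration, however, a bound of this type says nothing about the concentration, and for a mixture of concentrations the entropy production already contains the information to be bounded.
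The closest antecedent of our results is the finding of Ouldridge, Govern, and ten Wolde that a symmetric push--pull network pays at least twice the Landauer cost to copy the instantaneous receptor state~\cite{OGtW}.
The cost of channels whose input is switched between uses is studied in Ref.~\cite{FHE}.

Here we show that dissipation bounds the capacity of every passive, autonomous Markov readout of a single receptor, whatever its size and speed.
We also construct readouts that match the bound.

As in Ref.~\cite{K}, the receptor state $x(t)$ follows
\begin{equation}
U\underset{k_-}{\overset{k_+c}{\rightleftharpoons}}B,
\qquad K_d=\frac{k_-}{k_+},
\end{equation}
and is stationary during a window $[0,T]$.
We write $\kappa=k_-T$ for the mean number of binding events at saturation.

A \emph{readout} is a jump process $y(t)$ on a finite set, with rate matrix $W_U$ while the receptor is unbound and $W_B$ while it is bound.
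It starts from a law $\mu$, independently of the receptor, and does not alter the receptor's rates.
None of $W_U$, $W_B$, and $\mu$ depends on $c$ or on time.
Counters, integrators, and internal clocks can all be part of $y$.
The output is $Y=y(T)$, and we charge nothing for reading it at exactly time $T$.

Let $P_t$ be the law of the pair $z=(x,y)$ at concentration $c$, and $q(z,z')$ its transition rates.
The dissipation is the usual total entropy production~\cite{Seifert},
\begin{equation}
\begin{aligned}
\Sigma(c)&=\int_0^T\sigma(P_t)\,dt,\\
\sigma(P)&=\sum_{\{z,z'\}}(\alpha-\beta)\ln\frac{\alpha}{\beta},
\end{aligned}
\end{equation}
where $\alpha=P(z)q(z,z')$ and $\beta=P(z')q(z',z)$.
We define the energy-limited capacity, in nats, as
\begin{equation}
C(\kappa,\Sigma)=\sup\big\{I(c;Y):\langle\Sigma(c)\rangle\le\Sigma\big\}.
\end{equation}
The supremum is over all readouts and all input distributions on $(0,\infty)$.
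No Gaussian or large-copy-number approximation is made.

Our first result is that, for all $\kappa>0$ and $\Sigma\ge0$ (Supplementary Secs.~S1 and~S2),
\begin{align}
C&\le\Sigma+2\ln(3+\Sigma)+4,
\label{eq:up1}\\
C&\le\kappa\ln\Big(1+\frac{\Sigma}{\kappa}\Big)+4\kappa+4\ln(3+\Sigma)+8.
\label{eq:up2}
\end{align}
The proof uses the fact that concentration reaches the readout only by changing how long the unbound dynamics runs.
This orders the inputs.
We compare each input with the mixture of those that precede it, and control the comparison with a nonlinear form of Hardy's inequality.

Our second result is that both leading terms are attained (Supplementary Sec.~S3).
There is an absolute constant $a>1$ such that, for $\kappa\ge1$,
\begin{equation}
C\ge\kappa\ln\Big(1+\frac{\Sigma}{\kappa}\Big)-a\big[\kappa+\ln(1+\Sigma)\big],
\label{eq:low1}
\end{equation}
and, for $a\le\Sigma\le\kappa/a$,
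\begin{equation}
C\ge\Sigma-a\Big[\frac{\Sigma}{\ln(\kappa/\Sigma)}+\sqrt{\Sigma}\,\Big].
\label{eq:low2}
\end{equation}

Both constructions search for the order of magnitude of $c$, one base-$J$ digit at a time.
A transition that runs only in the unbound state acts as a gate, which is open when unbound intervals are long enough for it to fire.
In the first construction, each unbound interval tests $J$ gates at once and yields about $\ln J$ nats at a cost of order $J$.
In the second, the readout diffuses past $J$ gates and falls through one of the first open ones.
This takes many binding events, but a drop of about $\ln J$ suffices to keep it moving forward.
Neither network needs fuel beyond the free energy of its initial state, and neither dissipates more than $2\Sigma$ at any concentration.

For $\kappa,\Sigma\ge1$, Eqs.~\eqref{eq:up1}--\eqref{eq:low2} combine into
\begin{equation}
\begin{aligned}
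C(\kappa,\Sigma)&=\kappa\ln\Big(1+\frac{\Sigma}{\kappa}\Big)\,\big[1+O(\varepsilon)\big],\\
\varepsilon&=\frac{1}{1+|\ln(\Sigma/\kappa)|}+\frac{1}{\sqrt{\min(\kappa,\Sigma)}}.
\end{aligned}
\label{eq:law}
\end{equation}
Because $C$ is nondecreasing in $\Sigma$, the factor in square brackets also lies between two positive constants whenever $\kappa$ and $\Sigma$ are both large.
Equation~\eqref{eq:law} has the form of the Shannon--Hartley law, with binding events in the role of channel uses and dissipation per event in the role of signal-to-noise ratio.

Three consequences follow.
\emph{(1) Energy cuts off the range divergence.}
Equation~\eqref{eq:up1} does not involve the range, the number of states, or the window length.
The $\ln\ln c_{\max}$ growth found for ideal timing nevertheless persists up to the energy ceiling: as $\varepsilon\to0$ with $\kappa\le e^{\Sigma}$, our networks transmit at least $[1-o(1)]\ln\ln(c_{\max}/K_d)$ nats.

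\emph{(2) At fixed power, capacity is linear in time.}
A clock obeying the thermodynamic uncertainty relation has relative variance at least $2/\Sigma$~\cite{GH}.
With such a clock and $\Sigma\propto\kappa$, the single-receptor formula of Ref.~\cite{K} gives at most $\tfrac12\ln\kappa+O(1)$, even for an unlimited range.
The optimum is of order $\kappa$, which is exponentially larger, and no readout in our class improves on that order.

\emph{(3) A sensing cycle costs twice Landauer's bound.}
Suppose that the readout is returned to $\mu$ after the window by an operation with no access to $c$ or to the receptor.
With a single heat bath, the mean heat per cycle, in thermal units, obeys (Supplementary Sec.~S4)
\begin{equation}
Q\ge 2I-2\ln(3+I)-4,\qquad I=I(c;Y).
\label{eq:heat}
\end{equation}
The information is paid for once when it is acquired and again when it is erased.
The second construction attains $Q=[2+o(1)]I$ as $\Sigma$ and $\kappa/\Sigma$ tend to infinity.

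The upper and lower bounds differ in practical scope.
Equations~\eqref{eq:up1}, \eqref{eq:up2}, and~\eqref{eq:heat} hold on every concentration range.
The constructions use exponentially many states and concentrations far beyond the reach of real receptors.
They establish what the two-state model permits, and are not proposed as cellular mechanisms.
We have not determined the limit of $C/\kappa$ at fixed $\Sigma/\kappa$, and we do not treat several receptors, feedback on the receptor, or externally scheduled rates.
Within the passive, autonomous single-receptor model, the number of binding events and the dissipation together set the global capacity.

\clearpage
\onecolumngrid
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}
{\large\bfseries Supplemental Material}\\[4pt]
{\itshape Energy-limited information capacity of a single receptor}
\end{center}
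\medskip

Sections~S1 and~S2 prove the upper bounds, Sec.~S3 the lower bounds, and Sec.~S4 the statement about heat.
We write $H$ for entropy and $D(f\|g)=\sum f\ln(f/g)$.
Gibbs' inequality states that $D(f\|g)\ge0$ when the total mass of $g$ is at most that of $f$.
For a sequence $v_1,\dots,v_M$ we write $v_{\le i}=\sum_{l\le i}v_l$ and $v_+=v_{\le M}$.
All constants in $O(\cdot)$ are absolute.

\section*{S1. Preliminary inequalities}

\subsection*{S1.1 The time-averaged state}

Fix $c$ with $\Sigma(c)<\infty$ and discard the unreachable states.
The remaining set does not depend on $c$, and $P_t>0$ on it for $t>0$.
Since the dissipation is finite, every remaining transition has a reverse.
The average $\bar P=T^{-1}\int_0^TP_t\,dt$ satisfies
\begin{equation}
T\sigma(\bar P)\le\Sigma(c),\qquad
D(P_0\|\bar P)\le\Sigma(c),\qquad
D(P_T\|\bar P)\le\ln\big[1+\tfrac12\Sigma(c)\big].
\label{S:avg}
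\end{equation}

The first inequality follows from the convexity of $\sigma$.

For the second we use an argument of the type given in Ref.~\cite{SS}.
The entropy produced in $[0,s]$ is the relative entropy between the path law started from $P_0$ and the time reverse of the path law started from $P_s$~\cite{Seifert}.
The rates are time independent, so these two laws have time-zero marginals $P_0$ and $P_{2s}$.
Hence $D(P_0\|P_t)\le\Sigma(c)$ for $t\le T$, and convexity of $D$ gives the claim.

For the third we use the known bound on temporal Fisher information.
For a jump process with time-independent rates and any initial law, $t^2\sum_z\dot P_t(z)^2/P_t(z)$ is at most half the entropy produced in $[0,t]$~\cite{NH}.
Applying Cauchy--Schwarz to $TP_T(z)=\int_0^T[P_t(z)+t\dot P_t(z)]\,dt$, and using $\sum_z\dot P_t(z)=0$, gives
\begin{equation}
\sum_z\frac{P_T(z)^2}{\bar P(z)}
\le\frac1T\int_0^T\sum_z\frac{[P_t(z)+t\dot P_t(z)]^2}{P_t(z)}\,dt
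\le1+\tfrac12\Sigma(c).
\end{equation}
By Jensen's inequality, $D(P_T\|\bar P)$ is at most the logarithm of the left side.

\subsection*{S1.2 An inequality for ordered mixtures}

Let $f_i(z)$ be a probability distribution on pairs $(i,z)$, and let $g_i(z)>0$ have total mass at most one.
With $D=D(f\|g)$, we claim that
\begin{equation}
V\equiv\sum_{i,z}g_i\frac{f_{\le i}}{g_{\le i}}\le4+2D,
\qquad
\Xi\equiv\sum_{i,z}f_i\ln\Big(\frac{f_+}{f_i}\,\frac{g_i}{g_{\le i}}\Big)\le1+\ln(4+2D).
\label{S:order}
\end{equation}
At each $z$, comparing sums with integrals gives
\begin{equation}
\sum_if_i\ln\frac{f_+}{f_{\le i}}\le f_+,
\qquad
\sum_{i\ge l}\frac{g_i}{g_{\le i}}\le1+\ln\frac{g_+}{g_{\le l}}.
\label{S:int}
\end{equation}
By Jensen's inequality, $\sum_{i,z}f_i\ln[g_if_{\le i}/(f_ig_{\le i})]\le\ln V$.
Adding the first bound of Eq.~\eqref{S:int}, summed over $z$, yields $\Xi\le1+\ln V$.
Exchanging the sums in $V$ and using the second bound yields
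\begin{equation}
V\le1+\sum_{l,z}f_l\ln\frac{g_+}{g_{\le l}}
=1+\Xi+D-D(f_+\|g_+)\le2+D+\ln V.
\end{equation}
Since $\ln V\le V/2$, both claims follow.

\subsection*{S1.3 A Hardy inequality for entropy production}

For $\alpha_i,\beta_i>0$ and weights $\omega_1\ge\dots\ge\omega_M\ge0$, we claim that
\begin{equation}
\sum_i\omega_i(\alpha_i-\beta_i)\ln\frac{\alpha_{\le i}}{\beta_{\le i}}
\le2\sum_i\omega_i(\alpha_i-\beta_i)\ln\frac{\alpha_i}{\beta_i}.
\label{S:hardy}
\end{equation}
We adapt the telescoping proof of the classical inequality~\cite{HLP}.
Put $\Psi_i=(\sqrt{\alpha_{\le i}}-\sqrt{\beta_{\le i}})^2$, $\Psi_0=0$, and $s=\tfrac12\ln(\alpha_{\le i}/\beta_{\le i})$.
The function $(\sqrt\alpha-\sqrt\beta)^2$ is convex, so its tangent plane at $(\alpha_{\le i},\beta_{\le i})$ gives
\begin{equation}
(\alpha_i-\beta_i)s+\Psi_i-\Psi_{i-1}
\le(\alpha_i-\beta_i)s+\alpha_i(1-e^{-s})+\beta_i(1-e^{s}).
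\end{equation}
The right side is concave in $s$.
Its maximum is at $e^s=\alpha_i/\beta_i$ and equals $(\alpha_i-\beta_i)\ln(\alpha_i/\beta_i)$.
Multiply by $2\omega_i$ and sum over $i$.
Equation~\eqref{S:hardy} follows because $\sum_i\omega_i(\Psi_i-\Psi_{i-1})=\sum_i(\omega_i-\omega_{i+1})\Psi_i\ge0$, where $\omega_{M+1}=0$.

\section*{S2. Upper bounds on capacity}

\subsection*{S2.1 From information to a potential}

We may assume that the input has finite support.
Indeed, by Carath\'eodory's theorem, some finitely supported input reproduces the law of $Y$, the entropy $H(Y|c)$, and the mean dissipation.
Conditioning on whether $c\ge K_d$ lowers the information by at most $\ln2$.
The right sides of Eqs.~\eqref{eq:up1} and~\eqref{eq:up2} are concave and increasing in $\Sigma$.
It therefore suffices to prove them, with $\ln2$ to spare, for inputs on one side of $K_d$.

Number the inputs $c_1,\dots,c_M$ by increasing distance from $K_d$.
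Let $w_i>0$ be their probabilities, and now let $\Sigma=\sum_iw_i\Sigma(c_i)$.
Define
\begin{equation}
\big(\eta_i(U),\eta_i(B)\big)=
\begin{cases}
(K_d/c_i,\;1),&c_i\ge K_d,\\
(1,\;c_i/K_d),&c_i<K_d.
\end{cases}
\end{equation}
Both components are at most one and nonincreasing in $i$, and $\eta_i(U)k_+c_i=\eta_i(B)k_-$.
Using a superscript for the input, set
\begin{equation}
f_i=w_iP^i_0,\qquad f'_i=w_iP^i_T,\qquad
g_i(x,y)=\frac{w_i\bar P^i(x,y)}{2\eta_i(x)}.
\end{equation}
The mass of $g_i$ is $w_i\max(c_i,K_d)/(c_i+K_d)\le w_i$, and $g_i\ge w_i\bar P^i/2$.
Equation~\eqref{S:avg} then gives
\begin{equation}
D(f\|g)\le\Sigma+\ln2,\qquad D(f'\|g)\le\ln(2+\Sigma).
\label{S:ends}
\end{equation}

Let $\varphi_i(z)$ be any potential satisfying
\begin{equation}
\ln\frac{g_i}{g_+}\le\varphi_i\le\ln\frac{g_i}{g_{\le i}}.
\label{S:pot}
\end{equation}
The upper limit and Eq.~\eqref{S:order} give
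$H(i|z(0))+\sum f\varphi\le1+\ln(6+2\Sigma)$.
The lower limit gives
$-H(i|z(T))-\sum f'\varphi\le D(f'\|g)-D(f'_+\|g_+)\le\ln(2+\Sigma)$.
Also $I(i;z(0))\le\ln2$, since only $x(0)$ depends on the input.
Adding these three inequalities,
\begin{equation}
I(c;Y)\le I(i;z(T))\le\Delta+2\ln(3+\Sigma)+1+2\ln2,
\label{S:master}
\end{equation}
where $\Delta=\sum(f'-f)\varphi$.
By the master equation,
\begin{equation}
\Delta=\sum_i\sum_{z\ne z'}N_i(z,z')\big[\varphi_i(z')-\varphi_i(z)\big],
\qquad
N_i(z,z')=w_iT\bar P^i(z)q^i(z,z').
\end{equation}

\subsection*{S2.2 The bound set by energy alone}

Take $\varphi_i=\ln(g_i/g_{\le i})$.
For each edge $\{z,z'\}$ we can write
\begin{equation}
N_i(z,z')=\omega_i\alpha_i,\quad N_i(z',z)=\omega_i\beta_i,
\qquad
\alpha_i=r\,g_i(z),\quad\beta_i=r'g_i(z'),
\end{equation}
with $r,r'>0$ independent of $i$.
Here $\omega_i=\eta_i(x)$ for a readout transition in receptor state $x$, and $\omega_i=\eta_i(B)$ for a receptor transition.
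In both cases $\omega_i$ is nonincreasing.
By Eq.~\eqref{S:hardy}, the contribution of the edge to $\Delta$ is
\begin{equation}
\sum_i\omega_i(\alpha_i-\beta_i)\Big[\ln\frac{\alpha_{\le i}}{\beta_{\le i}}-\ln\frac{\alpha_i}{\beta_i}\Big]
\le\sum_i\omega_i(\alpha_i-\beta_i)\ln\frac{\alpha_i}{\beta_i}.
\end{equation}
Summing over edges gives $\Delta\le\sum_iw_iT\sigma(\bar P^i)\le\Sigma$.
Since $1+3\ln2<4$, Eq.~\eqref{S:master} proves Eq.~\eqref{eq:up1}.

\subsection*{S2.3 The bound set by energy per event}

Consider first inputs below $K_d$, and put $s=c/K_d$.
The relative entropy of the receptor path law at $c$ with respect to that at $K_d$ is at most $\ln2+\kappa(s\ln s-s+1)\le\ln2+\kappa$.
Hence $I(c;Y)\le\kappa+\ln2$, which suffices.

For inputs $c_i\ge K_d$, the binding rates $\lambda_i=k_+c_i$ increase with $i$.
The values of $N_i$ for unbinding and for binding at readout state $y$ are, respectively,
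\begin{equation}
b_i(y)=2\kappa\,g_i(B,y),\qquad u_i(y)=2\kappa\,g_i(U,y).
\end{equation}
By stationarity of the receptor, $b$ and $u$ have the same total mass $n\le\kappa$.
Choose
\begin{equation}
\varphi_i(B,y)=\ln\frac{b_i(y)}{b_+(y)},\qquad
\varphi_i(U,y)=\ln\frac{u_i(y)}{u_{\le i}(y)},
\end{equation}
which satisfies Eq.~\eqref{S:pot}.
Four kinds of jump contribute to $\Delta$.

\emph{Readout jumps while bound.}
A jump $y\to y'$ contributes $k_-^{-1}W_B(y,y')\sum_ib_i(y)[\varphi_i(B,y')-\varphi_i(B,y)]$.
This is nonpositive by Gibbs' inequality.

\emph{Binding.}
The contribution is at most $\sum_{i,y}u_i[\ln(b_i/b_+)-\ln(u_i/u_+)]$, which is nonpositive for the same reason.

\emph{Unbinding.}
The contribution is $n\Xi$, with $\Xi$ evaluated for the pair $(b/n,u/n)$.
Keeping only the receptor edges in the first inequality of Eq.~\eqref{S:avg} gives
$D(b\|u)+D(u\|b)\le\Sigma$, so $D(b/n\|u/n)\le\Sigma/n$.
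By Eq.~\eqref{S:order}, the contribution is at most $n[1+\ln(4+2\Sigma/n)]$.

\emph{Readout jumps while unbound.}
Put $r_i=u_i/u_{\le i}$.
From $\ln s\le s-1$ we have $u_i(y)\ln[r_i(y')/r_i(y)]\le u_{\le i}(y)[r_i(y')-r_i(y)]$.
Since the rows of $W_U$ sum to zero, the contribution is at most
\begin{equation}
\sum_i\frac{1}{\lambda_i}\sum_y(u_{\le i}W_U)(y)\,r_i(y).
\label{S:unbound}
\end{equation}
The time-integrated master equation for the states $(U,y)$ reads
\begin{equation}
f'_l(U,\cdot)-f_l(U,\cdot)=\lambda_l^{-1}u_lW_U+b_l-u_l.
\end{equation}
Thus $u_lW_U\le\lambda_i[u_l+f'_l(U,\cdot)]$ whenever $l\le i$.
By the bound on $V$ in Eq.~\eqref{S:order}, and by Eq.~\eqref{S:ends}, expression~\eqref{S:unbound} is at most
\begin{equation}
n+\sum_{i,z}g_i\frac{f'_{\le i}}{g_{\le i}}\le n+4+2\ln(2+\Sigma).
\end{equation}

The sum of the four bounds increases with $n$, so
\begin{equation}
\Delta\le\kappa\big[2+\ln(4+2\Sigma/\kappa)\big]+4+2\ln(2+\Sigma).
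\end{equation}
Since $2+\ln4<4$ and $5+3\ln2<8$, Eq.~\eqref{S:master} proves Eq.~\eqref{eq:up2}.

\section*{S3. Readouts that approach the bounds}

\subsection*{S3.1 From switch networks to readouts}

Let $\kappa\ge1$.
A \emph{switch network} is a finite set of states with a positive probability distribution $\pi$, partitioned into \emph{cells}, one of which is the root.
Some pairs of states are joined by \emph{links}.
Each link has a threshold $m\in\{1,\dots,M\}$ and is open for input $i\in\{1,\dots,M\}$ when $i\le m$.

The ideal dynamics starts from $\pi$ conditioned on the root cell and takes $K$ steps, where $K$ is Poisson with mean $\kappa$.
A step first redraws the state from $\pi$ conditioned on its connected component under open links.
It then redraws the state from $\pi$ conditioned on its new cell.

Let $\pi_*=\min\pi$, $\Phi=-\ln\pi(\text{root cell})$, and $R=(\kappa/\pi_*)^{10}$.
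We realize the network with the concentrations $c_i=K_dR^{2i}$, the same initial law $\mu$, and the rates
\begin{equation}
W_B(y,y')=k_-R\,\frac{\pi(y')}{\pi(\text{cell})}\quad\text{within a cell},
\qquad
W_U(y,y')=k_-R^{2m+1}\pi(y')\quad\text{along a link}.
\end{equation}
For any distribution of $i$, we claim that this readout satisfies
\begin{equation}
I(c;Y)\ge I_{\rm ideal}-O(1),\qquad
\sup_{c>0}\Sigma(c)\le\Phi,\qquad
\langle\Sigma(c)\rangle\le\Phi-I(c;Y).
\label{S:real}
\end{equation}

At every $c$, the joint process obeys detailed balance with respect to the product $P_{\rm eq}$ of the receptor's stationary law and $\pi$.
Hence
\begin{equation}
\Sigma(c)=D(P_0\|P_{\rm eq})-D(P_T\|P_{\rm eq})\le\Phi-D(P_{Y|c}\|\pi).
\end{equation}
The mean of $D(P_{Y|c}\|\pi)$ is at least $I(c;Y)$, which proves the last two claims.

For the first claim we couple the two dynamics.
As a function of accumulated bound time, unbinding events form a Poisson process of rate $k_-$.
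Let $K$ count its points in $[0,T]$, and put $\delta=1/(k_-\sqrt R)$.
The matrix $W_B$ redraws the state within its cell at rate $k_-R$.
By a union bound and Markov's inequality, the following all hold outside an event of probability $O(\kappa R^{-1/2})$:
(i) the receptor starts bound;
(ii) the $K$ points cut $[0,T]$ into pieces longer than $2\delta$;
(iii) the $K$ unbound intervals have total length below $\delta$;
(iv) a redraw occurs in the first $\delta$ of each piece.
The real window then contains exactly these $K$ unbound intervals, each followed by a redraw within the cell.

An unbound interval ends at rate $\lambda_i=k_-R^{2i}$.
The closed links at any state have total rate at most $k_-R^{2i-1}$, so one of them is used with probability at most $1/R$.
On a component of open links, the spectral gap is at least $\gamma=k_-R^{2i+1}\pi_*^3$.
To see this, join the extreme values of a test function by a path of at most $1/\pi_*$ links and apply Cauchy--Schwarz, noting that each link has conductance at least $k_-R^{2i+1}\pi_*^2$.
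The total variation distance from equilibrium on the component is therefore at most $\pi_*^{-1/2}e^{-\gamma t}$~\cite{LP}.
Its average over the length of the interval is at most $\pi_*^{-1/2}\lambda_i/\gamma\le\pi_*^{-4}/R$.

The two outputs can thus be coupled to differ with probability $O(\kappa\pi_*^{-4}R^{-1/2})=O(\pi_*)$.
There are at most $1/\pi_*$ states, so Fano's inequality completes the proof of Eq.~\eqref{S:real}.

\subsection*{S3.2 Placing the thresholds}

We place thresholds at successive posterior quantiles, following Horstein's feedback scheme and posterior matching~\cite{Horstein,SF}.
Fix integers $J\ge2$ and $L\ge1$, and let $\theta$ be uniform on $(0,1]$.
For words $h$ of length $|h|\le L$ over $\{1,\dots,J\}$, we define functions $\rho_h(\theta)$ recursively, starting from $\rho_\emptyset=1$.

Given $\rho_h$ with $|h|<L$, choose $0<\theta_{h,1}<\dots<\theta_{h,J}=1$ that cut its integral into $J$ equal parts.
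Call branch $j$ of $h$ open when $\theta\le\theta_{h,j}$.
The open branches are those with $j\ge j^*$, for some $j^*=j^*(h,\theta)\le J$.
We call $j-j^*$ the \emph{overshoot} of an open branch, and set
\begin{equation}
\rho_{hj}=\rho_h\,\frac J2\,2^{-(j-j^*)}\,\mathbf 1\{j\ge j^*\}.
\end{equation}
Then $\int\rho_{hj}=(1-2^{-j})\int\rho_h$, so $0<\int\rho_h\le1$ for every word.

The points $\theta_{h,j}$ cut $(0,1]$ into $M\le2J^L$ intervals.
Let the input $i$ be the index of the interval containing $\theta$.
Each branch is open exactly when $i$ is at most some threshold, and $\rho_h$ is a function of $i$ with $\sum_iw_i\rho_h(i)\le1$.
Let $h$ be any random word that uses only open branches, and let $\Omega$ be the sum of its overshoots.
Gibbs' inequality, applied to the law of $i$ given $h$, yields
\begin{equation}
I(i;h)\ge\langle\ln\rho_h(i)\rangle
=\langle|h|\rangle\ln\frac J2-\langle\Omega\rangle\ln2.
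\label{S:code}
\end{equation}
In both networks below we give unnormalized weights with root weight one, so $\Phi$ is the logarithm of the total weight.

\subsection*{S3.3 One digit per binding event}

Take $L=\lceil\kappa+\kappa^{2/3}\rceil\le3\kappa$.
Each nonempty word has a cell $\{h^-,h^+\}$, and the root cell is $\{\emptyset^+\}$.
Link $h^+$ to $(hj)^-$ with the threshold of branch $j$, and assign the weights
\begin{equation}
\pi\big((hj)^-\big)=J\,2^{J-j}\,\pi(h^+),\qquad \pi(h^+)=J\,\pi(h^-).
\end{equation}
There are at most $4J^L$ states, each of weight at most $(J^22^J)^L$.
Hence $\Phi\le a_1\kappa J$ for an absolute constant $a_1\ge1$.

A step from cell $h$ begins at $h^+$ with probability at least $1-1/J$.
If $|h|=L$, it then leaves the word unchanged.
Otherwise it appends a letter with probability at least $1-1/J$, because branch $J$ is always open.
Call every other outcome a failure.
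A failure has probability at most $2/J$ and shortens the word by at most one letter.
The final length is therefore at least $\min(K,L)$ minus twice the number of failures.
Moreover, $\langle\max(K-L,0)\rangle\le\langle(K-\kappa)^4\rangle/\kappa^2\le4$.

Each step appends or rewrites at most one letter.
The overshoot of that letter has a truncated geometric law with ratio $1/2$, whose mean is at most one.
Thus $\langle|h|\rangle\ge\kappa-4-4\kappa/J$ and $\langle\Omega\rangle\le\kappa$.
Equations~\eqref{S:real} and~\eqref{S:code} give
\begin{equation}
I(c;Y)\ge(\kappa-4)\ln J-O(\kappa).
\end{equation}
If $\Sigma\ge2a_1\kappa$, choose $J=\lfloor\Sigma/(a_1\kappa)\rfloor$.
Then $\Phi\le\Sigma$, and Eq.~\eqref{eq:low1} follows.
If $\Sigma<2a_1\kappa$, the right side of Eq.~\eqref{eq:low1} is negative once $a$ is large enough.

\subsection*{S3.4 One nat per unit of dissipation}

This network is a Brownian computer in the sense of Ref.~\cite{Bennett}.
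Rescale time so that the window has length $\tau=2LJ^3$.
Ideal steps then occur at rate $\nu=\kappa/\tau$, and we will choose $J$ and $L$ so that $\nu\ge8$.

Each word with $|h|<L$ has a \emph{wire} of $J$ cells $(h,1),\dots,(h,J)$, each of weight $(4J)^{|h|}$.
Each word of length $L$ has one terminal cell $(h,1)$ of weight $\tau(4J)^L$.
The root is $(\emptyset,1)$.
The total weight is at most $2\tau(4J^2)^L$, so
\begin{equation}
\Phi\le(2L+3)\ln J+O(L).
\label{S:Phi}
\end{equation}

Join neighboring cells of wire $h$ by edges that are always open.
Join $(h,j)$ to $(hj,1)$ by an edge with the threshold of branch $j$.
Implement each of these edges as a link between two dedicated states of weight $2(4J)^{|h|}/\nu$, one in each end cell.
A cell meets at most three edges, so these states use at most $6/\nu\le3/4$ of its weight.
Give the remaining weight to one unlinked state.

Under the ideal dynamics, the cell is then a continuous-time Markov chain.
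It hops along a wire at rate $1$ in each direction and moves forward through an open branch at rate $1$.
It moves back from the first cell of a nonroot wire at rate $1/(4J)$, and from a terminal cell at rate $1/(4J\tau)$.

Call the period from entering a wire until next leaving it a \emph{visit}.
The mean time spent at site $j$ during a visit is at most the effective resistance from $j$ to the exits~\cite{LP}.
Branch $J$ is open, so this resistance is at most $J-j+1\le J$.
Wherever it starts, a visit therefore has mean duration at most $J^2$ and ends backward with probability at most $1/4$.

Each visit thus increases $|h|$ by at least $1/2$ on average.
By optional stopping, the mean number of visits before a terminal cell is reached is at most $2L$, and the mean time is at most $2LJ^2=\tau/J$.
The chain fails to reach a terminal cell by time $\tau$ with probability at most $1/J$.
It reaches one and leaves it again by that time with probability at most $1/(4J)$.
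Hence $\langle|h|\rangle\ge L(1-2/J)$.

To write a letter with overshoot $d$, the chain must have made at least $d$ rightward hops from sites $j\ge j^*$ of that wire.
At these sites the rightward rate is at most the forward exit rate.
Such hops therefore number at most one per visit on average, and at most $2L$ on average before a terminal cell is reached.
If the chain leaves the terminal cell, we use $\Omega\le JL$ instead.
Thus $\langle\Omega\rangle\le2L+L/4$.
Equations~\eqref{S:real}, \eqref{S:code}, and~\eqref{S:Phi} now give, for an absolute constant $a_2\ge1$,
\begin{equation}
I(c;Y)\ge L\ln J-a_2L,\qquad
\langle\Sigma(c)\rangle\le(L+3)\ln J+a_2L,\qquad
\Phi\le(2L+3)\ln J+a_2L.
\end{equation}

Given $a\le\Sigma\le\kappa/a$, choose
\begin{equation}
J=\Big\lfloor\min\Big\{\Big(\frac{\kappa}{16\Sigma}\Big)^{1/3},\;e^{\sqrt\Sigma}\Big\}\Big\rfloor,
\end{equation}
and let $L$ be the largest integer with $(L+3)\ln J+a_2L\le\Sigma$.
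For $a$ large enough, $J\ge2$ and $1\le L\le\Sigma$, so $\nu\ge8$ as required.
We obtain $\Phi\le2\Sigma$ and $I(c;Y)\ge\Sigma-O(\ln J+\Sigma/\ln J)$, which proves Eq.~\eqref{eq:low2}.

\subsection*{S3.5 The concentration range used}

In both networks $\Phi\le2\Sigma$, and every unnormalized weight is at least $1/(4\kappa)$.
Hence $\ln R=O(\Sigma+\ln\kappa)$.
The largest input is $c_{\max}=K_dR^{2M}$, so for $\kappa\le e^\Sigma$,
\begin{equation}
\ln\ln(c_{\max}/K_d)\le L\ln J+O(\ln\Sigma).
\end{equation}
Use the first network when $\Sigma>\kappa$ and the second otherwise.
As $\varepsilon\to0$, the right side is then at most $[1+o(1)]I(c;Y)$, which is the statement made in consequence~(1).

\section*{S4. Heat released in a sensing cycle}

With a single bath and local detailed balance, heat equals entropy production minus the entropy gained by the system~\cite{Seifert}.
The receptor's marginal law is constant, so the mean heat released during the window is
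\begin{equation}
\langle\Sigma(c)\rangle+H(\mu)-H(Y|x(T),c).
\end{equation}
A reset that has access only to the readout releases at least $H(Y)-H(\mu)$ on average, by Landauer's principle~\cite{Landauer,SU}.
Adding the two gives $Q\ge\langle\Sigma(c)\rangle+I$.
If $\langle\Sigma(c)\rangle\ge I$, Eq.~\eqref{eq:heat} is immediate.
Otherwise Eq.~\eqref{eq:up1} gives $\langle\Sigma(c)\rangle\ge I-2\ln(3+I)-4$, and Eq.~\eqref{eq:heat} again follows.

For the readout of Sec.~S3.4, assign the energies $-\ln\pi(y)$.
No work is done during the window.
To reset the readout, decouple it, let it equilibrate to $\pi$, and confine it quasistatically to the root cell.
The work of the cycle, and hence its heat, can be made arbitrarily close to $\Phi\le2\Sigma$.
Since $I=[1-o(1)]\Sigma$ as $\Sigma$ and $\kappa/\Sigma$ tend to infinity, the factor two in Eq.~\eqref{eq:heat} cannot be increased.

\end{document}
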